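# Strong Convergence for Systems of Monotone Equilibrium Problems, with a Residual Rate Optimal in the Size of the System and of the Resolvent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ monotone equilibrium problems and a smooth constrained convex minimization problem with a common solution in a real Hilbert space. We construct an explicit scheme that converges strongly to the solution selected by Duan's general iterative method (2013). Its resolvent parameters do not exceed a prescribed $\Lambda\in[2,\infty]$. After $N$ resolvent evaluations, with $N$ at least a fixed multiple of $M$, the squared residual averaged over the system is $O(M^2/N^2+M/(\Lambda N))$. A randomized version converges strongly in mean square and has expected squared residual $O(M/N^2+1/(\Lambda N))$. For $M\ge2$, we prove that no method based on resolvent evaluations has a better dimension-free order than the latter. In particular, bounded parameters, which Duan's theorem requires, restrict the worst-case residual to the order $N^{-1/2}$, whereas growing parameters give $N^{-1}$.

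## 1. Introduction

In this paper $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given bifunctions $F_1,\dots,F_M:C\times C\to\mathbb R$, the system of equilibrium problems of Combettes and Hirstoaga [1] asks for $x\in C$ with
$$F_k(x,y)\ge0,\qquad \forall y\in C,\quad k=1,\dots,M. \tag{1}$$
We write $EP(F_k)$ for the solution set of the $k$th problem and $T_r^{F_k}$ for its resolvent with parameter $r>0$.

Together with (1) we treat the problem
$$\text{minimize }\{f(x):x\in C\}, \tag{2}$$
where $f$ is convex and smooth. Its solution set is $U$, and $\Omega=U\cap\bigcap_kEP(F_k)$ is assumed to be nonempty.

In 2006, Marino and Xu [3] studied the general iterative method, which selects a fixed point by means of a variational inequality. In 2011, Xu [4] analyzed gradient projection through averaged mappings. In 2012, Tian and Liu [5] combined (2) with one equilibrium problem. In 2013, Duan [6] passed to systems, using the scheme
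$$u_n=T^{F_M}_{r_{M,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\qquad x_{n+1}=\alpha_n\gamma Vu_n+(I-\mu\alpha_nA)S_nu_n. \tag{3}$$
Here $V$ is Lipschitzian, $A$ is strongly positive, and $S_n$ is the nonexpansive part of a gradient projection step. Theorem 13 of [6] gives strong convergence, without a rate, to the point $x^*\in\Omega$ satisfying
$$\langle(\gamma V-\mu A)x^*,p-x^*\rangle\le0,\qquad\forall p\in\Omega. \tag{4}$$
General convergence theorems for methods of this type appear in [7, 8]. Recently, Sulaver [9] determined how quickly the resolvent parameter of a related scheme may tend to zero.

Rates are known in several neighboring settings.

- For one nonexpansive mapping, Halpern and viscosity iterations have fixed point residual $O(1/N)$ [10, 11], which is optimal [12]. For a product or an average of resolvents, the usual passage to the residuals of the individual problems loses a square root. The same loss affects the bounds of [13] for the average of finitely many monotone operators.
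- For randomized Kaczmarz and random projections, the mean squared residual of the last iterate is now known to be of order $1/N$, exactly or nearly [14, 15].
- Rates for Halpern's iteration with projections under an error bound are given in [16].
- For sums of convex functions with proximal oracles, the complexity was determined, up to logarithms, by Woodworth and Srebro [17]. Their upper bounds use an objective function, which (1) does not have in general.

We keep the assumptions of [6] on the problem and the limit (4), and determine the best possible rate for the residual. For $M\ge2$, resolvent parameters at most $\Lambda$, and $N$ at least a fixed multiple of $M$, the optimal dimension-free order of the expected squared residual is
$$\frac{M}{N^2}+\frac1{\Lambda N}. \tag{5}$$
Theorem 6 attains (5), with no logarithmic loss, by a randomized scheme that converges to $x^*$ in mean square. Its deterministic version converges strongly and has the same order for each fixed $M$. Theorem 7 is the matching lower bound for all deterministic and randomized methods. The second term of (5) does not occur for a single equilibrium problem.

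Several tools come from earlier work. The inner iteration combines the stochastic primal-dual update of Chambolle et al. [18] with the averaging used in [19, 20]. The successive regularizations follow an idea of Allen-Zhu [21] and of Lan, Ouyang and Zhang [22]. The lower bound uses rotations as in [23, 24], chains as in [17], and a shift operator as in [12]. To our knowledge, the order (5) for system (1), including the obstruction behind its second term, is new.

## 2. Preliminaries

We denote by $P_C$ the metric projection onto $C$, by $N_C$ the normal cone, and by $d(x,\Omega)$ the distance from $x$ to $\Omega$. For a random vector $X$, put $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. A mapping $B$ is $\nu$-inverse strongly monotone ($\nu$-ism) if
$$\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2$$
on its domain. The letter $K$ denotes absolute constants, which may change from line to line.

All bifunctions satisfy the following conditions.

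- (A1) $F(x,x)=0$ on $C$.
- (A2) $F(x,y)+F(y,x)\le0$ on $C\times C$.
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$.
- (A4) Every $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** (see [1, 2]). *For $r>0$ and $x\in H$, exactly one point $z=T^F_rx\in C$ satisfies*
$$F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.$$
*Both $T_r^F$ and $I-T_r^F$ are $1$-ism. The fixed point set of $T^F_r$ is the closed convex set $EP(F)$.*

Let $\nabla f$ be $\nu$-ism on $C$, and put $h=\nu f$, so that $\nabla h$ is $1$-ism. Define
$$B_k=I-T_1^{F_k}\quad(1\le k\le M),\qquad B_0=I-P_C(I-\nabla h),$$
$$\mathcal R(x)=\Big(\frac1M\sum_{k=1}^M\|B_kx\|^2\Big)^{1/2},\qquad \mathcal E(x)=\mathcal R(x)+\|B_0x\|.$$
We call $\mathcal E(x)$ the *residual* of $x\in C$. It vanishes exactly on $\Omega$.

**Lemma 2.** *Let $s>0$, $x,a\in H$, and $\hat a=(1+s)^{-1}(I-T^{F_k}_{1+s})(x+sa)$. Then $\hat a=B_k(x-s(\hat a-a))$.*

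*Proof.* The point $z=T^{F_k}_{1+s}(x+sa)$ satisfies $F_k(z,y)\ge\langle\hat a,y-z\rangle$ for all $y\in C$. Hence $z=T_1^{F_k}(z+\hat a)$, that is, $B_k(z+\hat a)=\hat a$. Finally, $z+\hat a=x+sa-s\hat a$. ∎

Put $B=\nabla h+M^{-1}\sum_{k=1}^MB_k$ and $\Phi=B+N_C$. Lemma 1, applied to the bifunction $\langle Bx,y-x\rangle$, shows that $J_t=(I+t\Phi)^{-1}$ is defined on all of $H$. Thus $\Phi$ is maximal monotone.

**Lemma 3.** *Assume $\Omega\ne\emptyset$. Let $\phi\in\Phi z$, $\phi'\in\Phi z'$, $u\in H$ and $t>0$.*

(i) $(\mathcal R(z)-\mathcal R(z'))^2\le\langle\phi-\phi',z-z'\rangle$ *and* $\|B_0z\|\le\|\phi\|+\mathcal R(z)$.

(ii) $\Phi^{-1}0=\Omega$, *and* $J_tu\to P_\Omega u$ *strongly as* $t\to\infty$.

(iii) *If $\xi=\|u-z\|+t\|\phi\|$, or if $\xi=d(u,\Omega)$, then, respectively,*
$$\mathcal R(J_tu)\le\mathcal R(z)+\frac{\xi}{2\sqrt t}\qquad\text{or}\qquad\mathcal R(J_tu)\le\frac{\xi}{2\sqrt t}.$$
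*In both cases $\|u-J_tu\|\le\xi$.*

*Proof.* (i) Since $\nabla h+N_C$ is monotone and each $B_k$ is $1$-ism, the inner product is at least $M^{-1}\sum_k\|B_kz-B_kz'\|^2$. The triangle inequality gives the first assertion. The second follows from $z=P_C(z+\phi-Bz)$ and the nonexpansiveness of $P_C$.

(ii) Clearly $\Omega\subset\Phi^{-1}0$. If $0\in\Phi z$, then (i) with $z'\in\Omega$ gives $\mathcal R(z)=0$. Hence $0\in\nabla h(z)+N_Cz$, and $z\in\Omega$. The resolvents of a maximal monotone operator with a zero converge strongly, as $t\to\infty$, to the projection onto its zero set [25, Chapter 23].

(iii) We have $z=J_t(z+t\phi)$, so $\|z-J_tz\|\le t\|\phi\|$. Since $I-J_t$ is nonexpansive, $\|u-J_tu\|\le\xi$. Take $z'=J_tu$ and $\phi'=(u-z')/t$. Then
$$4t\langle\phi'-\phi,z'-z\rangle\le\|z'-z+t(\phi'-\phi)\|^2=\|u-z-t\phi\|^2\le\xi^2,$$
and (i) applies. The second case is the choice $z=P_\Omega u$, $\phi=0$. ∎

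For the lower bound we take $C=H=\mathbb R^d$, $f=0$, and $F_k(x,y)=\langle G_kx,y-x\rangle$ with $G_k$ monotone and Lipschitzian. Then $T_r^{F_k}=(I+rG_k)^{-1}$.

**Definition 4.** An *$N$-query method* chooses, for $j=1,\dots,N$, an index $k_j$, a number $r_j>0$ and a point $x_j\in\mathbb R^d$, and receives the answer $T^{F_{k_j}}_{r_j}x_j$. It then outputs a point. Each choice, including the output, is an arbitrary measurable function of the earlier answers and a random seed. The method has *mean parameter at most $\Lambda$* if $\sum_jr_j\le\Lambda N$ whatever answers it receives.

**Lemma 5.** *Let $g_k(x)=A_kx-c_k$ be finitely many monotone affine maps on $\mathbb R^n$ with a common zero $p$, and let $d=4n^2(N+1)$. There are random monotone affine maps $G_k$ on $\mathbb R^d$, with the same moduli of strong monotonicity as the $g_k$ and a common zero $\hat p$ of norm $\|p\|$, having the following property.*

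*Run any $N$-query method on $(G_k)$, and set*
$$\mathcal K_0=\operatorname{span}\{c_k\},\qquad\mathcal K_j=\mathcal K_{j-1}+(I+r_jA_{k_j})^{-1}\mathcal K_{j-1}.$$
*With probability at least $1/2$, there is a linear map $\Pi:\mathbb R^d\to\mathbb R^n$ that sends all answers and the output into $\mathcal K_N$ and satisfies*
$$\|\Pi\|\le\sqrt2,\qquad\Pi\hat p=p,\qquad\Pi G_k=g_k\Pi.$$

*Proof.* Let $D=4n(N+1)$ and fix a unit vector $e\in\mathbb R^D$. On the matrix space $\mathbb R^{n\times D}$, with the Frobenius norm, define $\hat G_kX=A_kX-c_ke^{\mathsf T}$. Let $O:\mathbb R^d\to\mathbb R^{n\times D}$ be a uniformly distributed linear isometry, independent of the seed. Put $G_k=O^{-1}\hat G_kO$ and $\hat p=O^{-1}(pe^{\mathsf T})$.

Treat the output as a query $x_{N+1}$, and generate $O$ in the course of the run. Before the $j$th query, $O$ has been specified on the span $E$ of the earlier queries and answers, and it is conditionally uniform among the isometric extensions. Thus
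$$Ox_j=OP_Ex_j+\|x_j-P_Ex_j\|\,\zeta_j,$$
with $\zeta_j$ uniform on the unit sphere of $(OE)^\perp$. Generate $\zeta_j$ as the normalized projection onto $(OE)^\perp$ of a new independent standard Gaussian matrix $\Gamma_j$. This determines $Z_j=(I+r_j\hat G_{k_j})^{-1}Ox_j$. Next generate the answer $O^{-1}Z_j$ from its conditional law. Each of these two operations prescribes $O$ on at most one more direction, so $O$ remains conditionally uniform among the extensions. By construction,
$$Ox_j\in\operatorname{span}\big(\{\Gamma_j\}\cup\{Ox_i,Z_i:i<j\}\big). \tag{6}$$

The rows of $\Gamma_1,\dots,\Gamma_{N+1}$ span a uniformly distributed subspace $W\subset\mathbb R^D$ of dimension $D/4$. Hence $\mathbb E\|P_We\|^2=1/4$, and $\|P_We\|^2\le1/2$ with probability at least $1/2$. On this event put
$$w=P_{W^\perp}e/\|P_{W^\perp}e\|^2,\qquad\Pi x=(Ox)w.$$
Then $\|w\|\le\sqrt2$ and $e^{\mathsf T}w=1$, which give the three displayed properties of $\Pi$. Moreover, $\Gamma_jw=0$ and $Z_jw=(I+r_jA_{k_j})^{-1}(\Pi x_j+r_jc_{k_j})$. Induction using (6) gives $\Pi x_j\in\mathcal K_{j-1}$ and $Z_jw\in\mathcal K_j$. ∎

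## 3. Main Result

Let $V:C\to H$ be $l$-Lipschitzian, and let $A$ be a bounded linear operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$. Let $\mu,\gamma>0$ satisfy $\gamma l<\mu\bar\gamma$. Then $\mu A-\gamma V$ is Lipschitzian and strongly monotone. We can therefore fix $\alpha>0$ such that
$$Q=\alpha\gamma V+(I-\alpha\mu A)$$
has a Lipschitz constant $q<1$. One such choice is $\alpha=(\mu\bar\gamma-\gamma l)/(\mu\|A\|+\gamma l)^2$. The solution $x^*$ of (4) is the unique fixed point of $P_\Omega Q$.

Fix $\Lambda\in[2,\infty]$ and a divisor $b$ of $M$, and put $m=M/b$. Every step below uses a new set $I_j$, chosen independently and uniformly among the $b$-element subsets of $\{1,\dots,M\}$. A step costs $b$ resolvent evaluations, one gradient and one projection. Set $\tau_0=1/2$, $\sigma_0=0$, and, for $j\ge1$,
$$\tau_j=\min\Big\{\frac12+\frac{j-1}{4m},\frac{\Lambda-1}2\Big\},\qquad\sigma_j=\sum_{i=1}^j\tau_i,\qquad\beta_j=\frac{\tau_j}{\sigma_j},\qquad r_j=1+2\tau_{j-1}\le\Lambda.$$

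**The mapping $\mathcal P_t^\varepsilon(v,u)$.** It approximates $J_tu$, starting from $v\in C$. Put $v_0=w_0=v$ and $a_{k,0}=0$. At step $j$, keep $a_{k,j}=a_{k,j-1}$ for $k\notin I_j$ and compute
$$\begin{aligned}
a_{k,j}&=r_j^{-1}(I-T^{F_k}_{r_j})(v_{j-1}+2\tau_{j-1}a_{k,j-1}),\qquad k\in I_j,\\
d_j&=\frac1b\sum_{k\in I_j}(a_{k,j}-a_{k,j-1}),\qquad\bar a_j=\frac1M\sum_{k=1}^Ma_{k,j},\\
g_j&=\nabla h\big((1-\beta_j)w_{j-1}+\beta_jv_{j-1}\big),\\
v_j&=P_C\Big(\frac{\tau_ju+t\,[v_{j-1}-\tau_j(g_j+\bar a_j)-\tau_{j-1}d_j]}{t+\tau_j}\Big),\\
w_j&=(1-\beta_j)w_{j-1}+\beta_jv_j.
\end{aligned} \tag{7}$$
Return $w_j$ at the first $j$ with $\sigma_j\ge t/\varepsilon^2$.

**The mapping $\mathcal G(v)$.** Starting from $v_0=v\in C$, compute
$$v_j=P_C\Big(v_{j-1}-\frac18\Big[\nabla h(v_{j-1})+\frac1b\sum_{k\in I_j}B_kv_{j-1}\Big]\Big),\qquad j=1,\dots,m. \tag{8}$$
Return one of $v_0,\dots,v_{m-1}$, chosen uniformly and independently.

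**The mapping $\mathcal S_\ell(x)$.** For an integer $\ell\ge0$, put $u_0=x\in C$ and
$$u_{i+1}=\mathcal P^{1/8}_{4^{\ell-i}m}(u_i,u_i)\quad(0\le i\le\ell),\qquad\mathcal S_\ell(x)=\mathcal G(u_{\ell+1}). \tag{9}$$

When $b=M$, all three mappings are deterministic.

**Theorem 6.** *Let $F_1,\dots,F_M$ satisfy (A1)–(A4), let $f$ be convex with $\nabla f$ $\nu$-ism on $C$, and suppose that $\Omega\neq\emptyset$. Let $Q,q,\Lambda,b$ be as above. Put $\varepsilon=(1-q)/5$ and $\bar q=(1+q)/2$, and let $n_0$ be the least integer with $\bar q^{\,n_0}\le1/4$. Set $\ell_n=\lfloor n/n_0\rfloor$ and $t_n=4^{\ell_n}m$. Given $x_1\in C$, define*
$$y_n=\mathcal S_{\ell_n}(x_n),\qquad x_{n+1}=\mathcal P^\varepsilon_{t_n}\big(x_n,\ \alpha\gamma Vx_n+(I-\alpha\mu A)x_n\big). \tag{10}$$
*Let $N_n$ be the total number of resolvent evaluations when $y_n$ is completed, and write $y^{(N)}=y_n$ for $N_n\le N<N_{n+1}$. Put*
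$$\psi(N)=\frac{Mb}{N^2}+\frac b{\Lambda N},\qquad R=\|x_1-x^*\|+\|Qx^*-x^*\|.$$
*Then $N_1\le KM$, and the following statements hold.*

(i) *$\{x_n\}$ and $\{y_n\}$ converge in mean square to the solution $x^*$ of (4). If $b=M$, they are deterministic and converge strongly.*

(ii) *With a constant $K_q$ depending only on $q$,*
$$\mathbb E\,\mathcal E(y^{(N)})^2\le K_qR^2\psi(N),\qquad N\ge N_1.$$
*For each fixed problem, the left side is $o(\psi(N))$ as $N\to\infty$.*

(iii) *Suppose also that $d(x,\Omega)\le\kappa\,\mathcal E(x)^\theta$ for all $x\in C$ near $x^*$, with $\kappa>0$ and $0<\theta\le1$. Then*
$$\mathbb E\|y^{(N)}-x^*\|^2=O\big(\psi(N)^{\theta/(2-\theta)}\big).$$

*Proof.* Steps 1–3 estimate the three mappings at deterministic inputs. The estimates extend to random inputs by conditioning and Minkowski's inequality. We write $\mathbb E_j$ for expectation over $I_j$ given the past.

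*Step 1.* We prove that, for $z=J_tu$,
$$\|\mathcal P_t^\varepsilon(v,u)-z\|_2\le\varepsilon\big(\|v-z\|+\sqrt m\,\mathcal R(z)\big). \tag{11}$$

Put $c_j=m\tau_j(1+\tau_j)-\tau_j$. Since $\tau_j\ge1/2$ and $0\le\tau_j-\tau_{j-1}\le1/(4m)$, we have, for $j\ge1$,
$$\tau_j^2\le c_j\le m\tau_{j-1}(1+\tau_{j-1}),\qquad2\tau_j^2\le\sigma_j. \tag{12}$$
Indeed, $m(\tau_j-\tau_{j-1})(1+\tau_j+\tau_{j-1})\le\tau_j$, while $2\tau_1^2=\sigma_1$ and $2(\tau_j^2-\tau_{j-1}^2)\le\tau_j$.

For $e=(e_k)\in H^M$, write $\bar e=M^{-1}\sum_ke_k$ and $|e|^2=M^{-1}\sum_k\|e_k\|^2$. Let $e^j=(a_{k,j}-B_kz)_k$ and $\delta_j=v_j-v_{j-1}$. Test the projection inequality for $v_j$ at $z$, and use $\langle Bz+(z-u)/t,v_j-z\rangle\ge0$. This gives
$$\Big\langle\delta_j+\frac{\tau_j}t(v_j-z)+\tau_j(g_j-\nabla h(z))+\tau_j\bar e^{\,j}+\tau_{j-1}d_j,\ v_j-z\Big\rangle\le0. \tag{13}$$
We estimate the terms of (13). First,
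$$\langle\delta_j,v_j-z\rangle=\tfrac12\|v_j-z\|^2-\tfrac12\|v_{j-1}-z\|^2+\tfrac12\|\delta_j\|^2. \tag{14}$$

Next, let $D(x)=h(x)-h(z)-\langle\nabla h(z),x-z\rangle\ge0$. Let $\tilde D\le D$ be its affine tangent at the point $(1-\beta_j)w_{j-1}+\beta_jv_{j-1}=w_j-\beta_j\delta_j$. Since $\nabla D$ is $1$-Lipschitzian,
$$D(w_j)\le(1-\beta_j)\tilde D(w_{j-1})+\beta_j\tilde D(z)+\beta_j\langle g_j-\nabla h(z),v_j-z\rangle+\tfrac12\beta_j^2\|\delta_j\|^2.$$
Multiply by $\sigma_j$ and use $D(z)=0$ and (12). We obtain
$$\tau_j\langle g_j-\nabla h(z),v_j-z\rangle\ge\sigma_jD(w_j)-\sigma_{j-1}D(w_{j-1})-\tfrac14\|\delta_j\|^2. \tag{15}$$

For the last term of (13), abbreviate $\tau=\tau_{j-1}$. Then
$$\tau\langle d_j,v_j-z\rangle\ge\tau\langle d_j,v_{j-1}-z\rangle-\tfrac14\|\delta_j\|^2-\tau^2\|d_j\|^2. \tag{16}$$
Let $\hat e_k$ be the value that $e_k^j$ takes when $k\in I_j$. It is determined before $I_j$ is drawn, and
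$$\mathbb E_jd_j=\bar{\hat e}-\bar e^{\,j-1},\qquad\mathbb E_j\|d_j\|^2\le|\hat e-e^{j-1}|^2,\qquad|\hat e|^2=m\,\mathbb E_j|e^j|^2-(m-1)|e^{j-1}|^2.$$
Lemma 2 with $s=2\tau$ and the $1$-ism property of $B_k$ yield
$$\begin{aligned}\langle\hat e_k,v_{j-1}-z\rangle&\ge\|\hat e_k\|^2+2\tau\langle\hat e_k,\hat e_k-e_k^{j-1}\rangle\\&=(1+\tau)\|\hat e_k\|^2-\tau\|e_k^{j-1}\|^2+\tau\|\hat e_k-e_k^{j-1}\|^2.\end{aligned}$$
Average over $k$, multiply by $\tau$, and use (12):
$$\mathbb E_j\big[\tau\langle d_j,v_{j-1}-z\rangle-\tau^2\|d_j\|^2\big]\ge c_j\mathbb E_j|e^j|^2-c_{j-1}|e^{j-1}|^2-\tau\langle\bar e^{\,j-1},v_{j-1}-z\rangle. \tag{17}$$

Define
$$L_j=\tfrac12\|v_j-z\|^2+\tau_j\langle\bar e^{\,j},v_j-z\rangle+c_j|e^j|^2+\sigma_jD(w_j).$$
We have $L_j\ge0$, because $c_j\ge\tau_j^2$ and $\|\bar e^{\,j}\|\le|e^j|$. Substitution of (14)–(17) into (13) gives
$$\mathbb E_j\Big[L_j+\frac{\tau_j}t\|v_j-z\|^2\Big]\le L_{j-1}.$$
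Since $w_j=\sigma_j^{-1}\sum_{i=1}^j\tau_iv_i$, summation and convexity imply $\mathbb E\|w_j-z\|^2\le tL_0/\sigma_j$. Finally, $|e^0|=\mathcal R(z)$ and $\tau_0=1/2$, so $L_0\le\|v-z\|^2+m\mathcal R(z)^2$. This proves (11).

*Step 2.* Let $\phi\in\Phi z$ and $\Delta=m^{-1}\|v-z\|^2+m\|\phi\|^2+\mathcal R(z)^2$. We prove that
$$\mathbb E\|\mathcal G(v)-z\|^2\le3m\Delta,\qquad\mathbb E\,\mathcal E(\mathcal G(v))^2\le K\Delta. \tag{18}$$

In (8), write $x=v_{j-1}$, $\delta_j=v_j-x$ and $\tilde B=b^{-1}\sum_{k\in I_j}B_k$. Put $s_j^2=M^{-1}\sum_k\|B_kx-B_kz\|^2$ and
$$g=(\nabla h(x)-\nabla h(z))+(\tilde Bx-\tilde Bz)+(\tilde Bz-\mathbb E_j\tilde Bz)+\phi.$$
The projection inequality and $\phi-Bz\in N_Cz$ give $\langle\delta_j+g/8,v_j-z\rangle\le0$. Therefore
$$\|v_j-z\|^2\le\|x-z\|^2-\tfrac12\|\delta_j\|^2-\tfrac14\langle g,x-z\rangle+\tfrac1{32}\|g\|^2.$$
With $\pi=\|\nabla h(x)-\nabla h(z)\|$, inverse strong monotonicity and Jensen's inequality give
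$$\mathbb E_j\langle g,x-z\rangle\ge\pi^2+s_j^2-\|\phi\|\,\|x-z\|,\qquad\mathbb E_j\|g\|^2\le4\big(\pi^2+s_j^2+\mathcal R(z)^2+\|\phi\|^2\big).$$
It follows that
$$\mathbb E_j\big[\|v_j-z\|^2+\tfrac12\|\delta_j\|^2\big]+\tfrac18s_j^2\le\Big(1+\frac1m\Big)\|x-z\|^2+m\|\phi\|^2+\mathcal R(z)^2.$$
Since $(1+1/m)^m<3$, iteration gives $\mathbb E\|v_j-z\|^2\le3m\Delta$ for $j\le m$. This is the first part of (18). Summation then gives
$$\frac1m\sum_{j=1}^m\mathbb E\big[\tfrac12\|\delta_j\|^2+\tfrac18s_j^2\big]\le4\Delta. \tag{19}$$

By (8), $v_j=P_C(v_j-8\delta_j-\nabla h(x)-\tilde Bx)$. Comparison with $P_C(x-\nabla h(x))$ shows that $\|B_0x\|\le8\|\delta_j\|+\|\tilde Bx\|$. Also $\mathbb E_j\|\tilde Bx\|\le\mathcal R(x)\le\mathcal R(z)+s_j$. Hence
$$\mathcal E(v_{j-1})\le2\mathcal R(z)+2s_j+8\,\mathbb E_j\|\delta_j\|.$$
Squaring and using (19) completes the proof of (18).

*Step 3.* For $t=4^\ell m$ and $d=d(x,\Omega)$, we prove that
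$$\|\mathcal S_\ell(x)-x\|_2\le Kd,\qquad\mathbb E\,\mathcal E(\mathcal S_\ell(x))^2\le Kd^2/t. \tag{20}$$

In (9), put $t^{(i)}=4^{-i}t$, $z_i=J_{t^{(i)}}u_i$ and $\phi_i=(u_i-z_i)/t^{(i)}\in\Phi z_i$. Let
$$\eta_i=\|u_i-z_i\|_2/\sqrt{t^{(i)}},\qquad\rho_i=\|\mathcal R(z_i)\|_2,\qquad\Psi_i=\rho_i+\tfrac32\eta_i.$$
Lemma 3(iii) gives $\Psi_0\le2d/\sqrt t$. By (11),
$$\|u_{i+1}-z_i\|_2\le\tfrac18\sqrt{t^{(i)}}\,(\eta_i+2^{i-\ell}\rho_i). \tag{21}$$
For $i<\ell$, set
$$\xi_i=\frac{\|u_{i+1}-z_i\|_2+t^{(i+1)}\|\phi_i\|_2}{\sqrt{t^{(i+1)}}}\le\tfrac34\eta_i+\tfrac14\,2^{i-\ell}\rho_i.$$
Lemma 3(iii), applied with $(z_i,\phi_i)$, gives $\eta_{i+1}\le\xi_i$ and $\rho_{i+1}\le\rho_i+\xi_i/2$. Thus
$$\Psi_{i+1}\le\rho_i+2\xi_i\le(1+2^{i-\ell-1})\Psi_i.$$
The product of these factors is less than $2$, so $\Psi_i\le4d/\sqrt t$ for all $i\le\ell$.

Together with (21), this bounds both $\|u_i-z_i\|_2$ and $\|u_{i+1}-z_i\|_2$ by $4\cdot2^{-i}d$. Hence $\|z_\ell-x\|_2\le16d$. Now apply Step 2 with $v=u_{\ell+1}$, $z=z_\ell$ and $\phi=\phi_\ell$. Since $t^{(\ell)}=m$, we have $\mathbb E\Delta\le3\Psi_\ell^2\le48d^2/t$. As $m\le t$, (18) implies (20).

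*Step 4.* We prove (i). Put
$$u^*=Qx^*,\qquad R_0=\|u^*-x^*\|,\qquad\omega(t)=\|J_tu^*-x^*\|,\qquad E_n=\|x_n-x^*\|_2.$$
Since $x^*=P_\Omega u^*=J_tx^*$, we have $\omega(t)\le R_0$, and $\omega(t)\to0$ by Lemma 3(ii). For $z=J_{t_n}Qx_n$, nonexpansiveness and Lemma 3(iii) give
$$\|z-x^*\|_2\le qE_n+\omega(t_n),\qquad\sqrt m\,\|\mathcal R(z)\|_2\le2^{-\ell_n-1}(E_n+R_0).$$
By (11),
$$\begin{aligned}E_{n+1}&\le qE_n+\omega(t_n)+\varepsilon\big(\tfrac52E_n+\omega(t_n)+2^{-\ell_n-1}R_0\big)\\&\le\bar qE_n+2\omega(t_n)+2^{-\ell_n}R_0.\end{aligned} \tag{22}$$
Therefore $E_n\to0$ and $E_n\le E_1+3R_0/(1-\bar q)\le K_qR$. By (20),
$$\|y_n-x^*\|_2\le KE_n,\qquad\mathbb E\,\mathcal E(y_n)^2\le KE_n^2/t_n. \tag{23}$$
This proves (i).

*Step 5.* We count the evaluations and prove (ii). Let $\chi(t)=\sqrt{mt}+t/\Lambda$, so that $2\chi(t)\le\chi(4t)\le4\chi(t)$. From $\tau_i\ge\frac14\min\{i/m,\Lambda\}$ we get
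$$\sigma_j\ge\frac j8\min\{j/m,\Lambda\}.$$
Thus, for $t\ge m$, the mapping $\mathcal P_t^\varepsilon$ takes at most $8\varepsilon^{-2}\chi(t)$ steps. By a geometric sum, $\mathcal S_\ell$ takes at most $K\chi(4^\ell m)$ steps. Since $\ell_1=0$, it follows that $N_1\le KM$.

Each value of $\ell_n$ occurs at most $n_0$ times. A second geometric sum gives
$$N_{n+1}\le K_q\,b\,\chi(t_n)=K_q\big(\sqrt{Mbt_n}+bt_n/\Lambda\big).$$
If $N<N_{n+1}$, one of the two terms in parentheses is at least $N/(2K_q)$. After enlarging $K_q$, we obtain
$$1/t_n\le K_q\psi(N). \tag{24}$$
Now (ii) follows from (23), (24), $E_n\le K_qR$ and $E_n\to0$.

*Step 6.* We prove (iii). Let $z=J_tu^*$, which is near $x^*$ for large $t$. Lemma 3(i) gives $t\mathcal R(z)^2\le\langle u^*-z,z-x^*\rangle$. Since $x^*=P_\Omega u^*$,
$$\omega(t)^2+t\mathcal R(z)^2\le\langle u^*-x^*,z-x^*\rangle\le R_0\,d(z,\Omega)\le\kappa R_0\,\mathcal E(z)^\theta. \tag{25}$$
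Lemma 3 also gives $\mathcal E(z)\le2\mathcal R(z)+R_0/t$. Hence
$$t\,\mathcal E(z)^2\le8\kappa R_0\,\mathcal E(z)^\theta+2R_0^2/t,$$
so $\mathcal E(z)=O(t^{-1/(2-\theta)})$. With $\theta'=\theta/(2-\theta)\le1$, (25) yields $\omega(t)^2=O(t^{-\theta'})$.

The last two terms of (22) are therefore $O(2^{-\theta'n/n_0})$. Since $\bar q\le4^{-1/n_0}<2^{-\theta'/n_0}$, we get $E_n^2=O(t_n^{-\theta'})$. Now (23) and (24) give (iii). ∎

**Theorem 7.** *Let $N\ge M\ge2$ and $\Lambda\in[2,\infty]$. There is a dimension $d$ with the following property. For every $N$-query method on $\mathbb R^d$ with mean parameter at most $\Lambda$, there are monotone Lipschitzian maps $G_1,\dots,G_M$ with a common zero of norm at most $1$ for which the output $y$ satisfies*
$$\mathbb E\,\mathcal R(y)^2\ge2^{-14}\Big(\frac M{N^2}+\frac1{\Lambda N}\Big).$$

*Proof.* For each of the two terms, we construct a random problem on which $\mathbb E\,\mathcal R(y)^2$ is at least $2^{-13}$ times that term. Choosing the larger term, and then a suitable realization of the problem, proves the theorem.

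*Step 1.* We treat $M/N^2$. Put
$$M'=\lfloor M/2\rfloor,\qquad n=1+\lceil2N/M'\rceil\le8N/M,\qquad a=(M'n)^{-1/2}.$$
Use coordinates $x_{i,s}$, where $1\le i\le M'$ and $1\le s\le n$, with the convention $x_{i,0}=a$. Let $g_{2i-1}$ and $g_{2i}$ be the gradients of
$$\tfrac14\sum_s(x_{i,s}-x_{i,s-1})^2,$$
where the sum runs over odd and even $s$, respectively. If $M$ is odd, let $g_M=0$. These maps are affine, monotone and $1$-Lipschitzian, and they vanish at the unit vector $(a,\dots,a)$.

Apply Lemma 5. Vectors of $\mathcal K_0$ are supported on the coordinates with $s=1$. The matrices are block diagonal, each block involving at most two adjacent coordinates. A query of index $2i-1$ or $2i$ therefore extends the support by at most one coordinate, and only in chain $i$. Hence, for at least $M'/2$ chains, $x_{i,n}=0$ throughout $\mathcal K_N$.

For such a chain and $x\in\mathcal K_N$, the Cauchy–Schwarz inequality gives
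$$\|g_{2i-1}x\|^2+\|g_{2i}x\|^2\ge\tfrac14\sum_{s=1}^n(x_{i,s}-x_{i,s-1})^2\ge\frac{a^2}{4n}.$$
Since $g_k$ is $1$-Lipschitzian, $\|g_kx\|\le2\|x-(I+g_k)^{-1}x\|$. Also $\Pi(I+G_k)^{-1}=(I+g_k)^{-1}\Pi$ and $\|\Pi\|^2\le2$. Taking $x=\Pi y$, we obtain, with probability at least $1/2$,
$$\mathcal R(y)^2\ge\frac1{2M}\cdot\frac{M'}2\cdot\frac{a^2}{16n}=\frac1{64Mn^2}\ge2^{-12}\frac M{N^2}.$$

*Step 2.* Let $\Lambda<\infty$. We construct one strongly monotone map whose zero is hard to approach. Put
$$N'=N+1,\qquad\rho=1-\frac1{10N'},\qquad a=\sqrt{1-\rho^2},\qquad\eta=\frac{1-\rho}\Lambda.$$
Choose an integer $J$ with $\big((1-\rho^J)/(1+\rho^J)\big)^{N'+1}\ge1/2$, and let $n=(N'+1)J+1$. Identify $\mathbb R^n$ with the real power series in $\zeta$ modulo $\zeta^n$, and let $S$ be multiplication by $\zeta$. The map
$$g(x)=\Lambda^{-1}(x-\rho Sx-a)$$
is $\eta$-strongly monotone. Its zero is $p=a/(1-\rho\zeta)$ modulo $\zeta^n$, and $\|p\|\le1$.

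Consider $N'$ queries with $\sum_jr_j\le\Lambda N'$. The linear part of the $j$th resolvent is a multiple of $(I-\lambda_jS)^{-1}$, where $\lambda_j=\rho r_j/(\Lambda+r_j)\in(0,\rho)$. By induction, every element of $\mathcal K_{N'}$ is the truncation of a function
$$P(\zeta)\Big/\prod_{j=1}^{N'}(1-\lambda_j\zeta),\qquad\deg P\le N'. \tag{26}$$
We claim that
$$d(p,\mathcal K_{N'})\ge1/4. \tag{27}$$

Define
$$\Theta(\zeta)=\zeta\prod_{j=1}^{N'}\frac{\zeta-\lambda_j}{1-\lambda_j\zeta},\qquad\pi(\zeta)=\Theta(\zeta)\,\frac{a\,(1-(\rho\zeta)^J)}{1-\rho\zeta}\prod_{j=1}^{N'}\big(1-(\lambda_j\zeta)^J\big).$$
Then $\pi$ is a polynomial of degree at most $n-1$, divisible by $\zeta\prod_j(\zeta-\lambda_j)$. By Parseval's identity, its inner product with (26) is the mean over the unit circle of
$$\frac{\pi(\zeta)}{\prod_j(\zeta-\lambda_j)}\,\zeta^{N'}P(1/\zeta).$$
This is a polynomial vanishing at $0$, so its mean is zero. Thus $\pi\perp\mathcal K_{N'}$.

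On the unit circle $|\Theta|=1$, and $a/(1-\rho\zeta)$ has mean square $1$. Consequently,
$$\|\pi\|\le(1+\rho^J)^{N'+1},\qquad\langle\pi,p\rangle=a\,\pi(\rho)\ge\Theta(\rho)(1-\rho^J)^{N'+1}.$$
Finally,
$$0\le1-\frac{\rho-\lambda_j}{1-\lambda_j\rho}=\frac{(1-\rho)(1+\lambda_j)}{1-\lambda_j\rho}\le2(1-\rho)\Big(1+\frac{r_j}\Lambda\Big).$$
All factors of $\Theta(\rho)$ lie in $(0,1)$, so $\Theta(\rho)\ge1-(4N'+1)(1-\rho)\ge1/2$. This proves (27).

Lemma 5, applied to $g$ with $N'$ queries, now gives a random $\eta$-strongly monotone affine map $G$ with zero $\hat p$. For every $N'$-query method with mean parameter at most $\Lambda$, with probability at least $1/2$ all answers $z$ satisfy
$$\|z-\hat p\|\ge\frac1{4\sqrt2}>\frac16. \tag{28}$$

*Step 3.* We convert (28) into a bound for the residual of a system. Add a real coordinate $s$, and define
$$\varphi(x)=2\sqrt\eta\,\min\{\|x-\hat p\|,1/6\},\qquad G_\pm(x,s)=\big(Gx,\ s\mp\varphi(x)\big).$$
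Both maps are Lipschitzian and vanish at $(\hat p,0)$. They are monotone, since
$$\eta\|x-x'\|^2+|s-s'|^2-2\sqrt\eta\,\|x-x'\|\,|s-s'|\ge0.$$
Let $G_k=G_+$ for odd $k$ and $G_k=G_-$ for even $k$. The resolvents are
$$(I+rG_\pm)^{-1}(x,s)=\Big(z,\frac{s\pm r\varphi(z)}{1+r}\Big),\qquad z=(I+rG)^{-1}x. \tag{29}$$

Given an $N$-query method for this system, build an $N'$-query method for $G$ as follows. Answer each query by (29), with $\varphi(z)$ replaced by the constant $\varphi_0=\sqrt\eta/3$. When the given method outputs $y=(x,s)$, make one more query, at $x$ with $r=1$.

On the event (28), every answer has $\varphi(z)=\varphi_0$. By induction, the simulated run is then the true run. By (29) and the extra query, the last coordinates of $y-(I+G_\pm)^{-1}y$ are $(s\mp\varphi_0)/2$. Each sign belongs to at least $M/3$ indices. Thus, with probability at least $1/2$,
$$\mathcal R(y)^2\ge\frac13\cdot\frac{\varphi_0^2}2=\frac\eta{54}.$$
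Hence $\mathbb E\,\mathcal R(y)^2\ge1/(1080N'\Lambda)\ge2^{-13}/(\Lambda N)$. ∎

**Remark 8.** For the problems of Theorem 7, take $A=I$, $V=0$, $\alpha=\mu=1$ and $x_1=0$. Then $q=0$, $R\le2$ and $\mathcal E=\mathcal R$. Theorem 6 with $b=1$ and Theorem 7 therefore agree up to an absolute constant, for all $M\ge2$, $\Lambda\ge2$ and $N\ge KM$. In this range, the residual order $\sqrt M/N$ is attainable exactly when $\Lambda$ is at least of order $N/M$. Occasional long steps do not avoid this requirement, since Theorem 7 restricts only the mean parameter.

**Remark 9.** The assumptions on the problem in [6, Theorem 13] imply those of Theorem 6, and the limit is the same. That theorem requires $\sum_n|r_{k,n+1}-r_{k,n}|<\infty$, so its parameters are bounded. By Theorem 7, for any such parameters the worst-case residual of (3) is at least a constant times $N^{-1/2}$. This remains true after adding inertia, relaxation, memory or random sampling. The deterministic scheme (10) with $\Lambda=\infty$ has residual $O(M/N)$.

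**Remark 10.** These results have the following limits.

- Scheme (10) differs from (3), and it stores $M$ auxiliary vectors.
- Every resolvent evaluation is counted once, whatever its parameter.
- The dimension in Theorem 7 grows with $N$.
- We do not claim optimality for the dependence on $M$ when $b=M$, or for the exponent in Theorem 6(iii).
- For $b<M$, convergence is proved in mean square, and almost sure convergence is not asserted.

## 4. Numerical Example

For scheme (3) itself, the obstruction of Theorem 7 already appears in the plane and can be computed by hand.

**Example 11.** Let $C=H=\mathbb R^2$, $f=0$, $M=2$ and $\eta>0$. Take the bifunctions associated with the monotone maps
$$G_\pm(\xi,s)=\big(\eta(\xi-1),\ s\mp2\sqrt\eta\,(\xi-1)\big).$$
Then $\Omega=\{(1,0)\}$. Run (3) from the origin with $A=I$, $\mu=1$, $V=0$, $r_{k,n}=1$ and any $\alpha_n\in(0,1)$.

Each resolvent divides $1-\xi$ by $1+\eta$. Since $\xi$ stays in $[0,1]$, multiplication by $1-\alpha_n$ cannot decrease $1-\xi$. After $N$ evaluations, therefore, $1-\xi\ge(1+\eta)^{-N}$. The second coordinates of the two residual vectors give
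$$\mathcal R(\xi,s)^2\ge\frac{\eta(1-\xi)^2}{(1+\eta)^2}\ge\eta(1+\eta)^{-2N-2}.$$
For $\eta=1/(2N+1)$, this is at least $1/(\mathrm e(2N+2))$. Table 1 evaluates this bound. In contrast, Theorem 6 with $b=2$, $\Lambda=\infty$ and $Q=0$ guarantees $\mathcal R\le\epsilon$ after $K/\epsilon$ evaluations, for all $0<\epsilon\le1$ and uniformly in $\eta$.

Table 1: Evaluations that (3) needs to guarantee $\mathcal R\le\epsilon$ for all $\eta>0$.

| $\epsilon$ | Lower bound for $N$ |
|---|---|
| $10^{-2}$ | 1,839 |
| $10^{-3}$ | 183,939 |
| $10^{-4}$ | 18,393,972 |

## References

[1] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *J. Nonlinear Convex Anal.* 6 (2005), 117–136.

[2] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *Math. Student* 63 (1994), 123–145.

[3] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *J. Math. Anal. Appl.* 318 (2006), 43–52.

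[4] H.-K. Xu, "Averaged mappings and the gradient-projection algorithm," *J. Optim. Theory Appl.* 150 (2011), 360–378.

[5] M. Tian and L. Liu, "Iterative algorithms based on the viscosity approximation method for equilibrium and constrained convex minimization problem," *Fixed Point Theory Appl.* 2012, article 201.

[6] P. Duan, "General iterative methods for system of equilibrium problems and constrained convex minimization problem in Hilbert spaces," *J. Appl. Math.* 2013, article 957363.

[7] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881.

[8] A. Cegielski, S. Reich, and R. Zalas, "Regular sequences of quasi-nonexpansive operators and their applications," arXiv:1710.00534.

[9] E. Sulaver, "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454.

[10] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM J. Optim.* 27 (2017), 640–660.

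[11] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.* 15 (2021), 405–418.

[12] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *ICML*, 2022.

[13] X. Cai, A. Alacaoglu, and J. Diakonikolas, "Variance reduced Halpern iteration for finite-sum monotone inclusions," *ICLR*, 2024.

[14] M. Dereziński and X. Dong, "How AI settled the complexity of the oldest SGD algorithm," arXiv:2606.29593.

[15] M. Schliserman and T. Koren, "Near-optimal last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2610.25469.

[16] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451.

[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[18] A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb, "Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications," *SIAM J. Optim.* 28 (2018), 2783–2808.

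[19] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[20] Y. Chen, G. Lan, and Y. Ouyang, "Optimal primal-dual methods for a class of saddle point problems," *SIAM J. Optim.* 24 (2014), 1779–1814.

[21] Z. Allen-Zhu, "How to make the gradients small stochastically: even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[22] G. Lan, Y. Ouyang, and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," preprint, 2023.

[23] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity* 8 (1992), 153–175.

[24] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *FOCS*, 2023.

[25] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
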